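# A Short Proof and a Correction for the Filtering Branch and Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Eichfelder, Klamroth and Niebling proposed a branch-and-bound method that treats nonconvex constraints as a second objective. Their main result states that the method is finite, and that the feasible and the infeasible solution it returns, if both exist, are $\varepsilon$-efficient and lie in stored boxes. Under their implicit assumption of bounded $\alpha$BB parameters, this note derives finiteness from one inequality and the claims about the feasible solution from a second. Both claims about the infeasible solution are false as stated in their preprint, as a quadratic example shows. The second inequality proves them if no box was stored or discarded using a smaller constraint bound than the final one. Repeating the affected tests enforces this condition and gives the complete result for the amended method.

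## 1 Introduction and Motivation

Under nonconvex constraints, a branch-and-bound method may fail to stop because it never meets a feasible point. Treating the constraint violation as a second objective avoids this difficulty, since infeasible points then supply bounds as well.

### 1.1 The Filtering Method and Its Guarantee

The MOCP$\alpha$BB algorithm of Eichfelder, Klamroth and Niebling [3] follows this approach. It keeps a list of nondominated pairs of objective and constraint values. Its search is steered by the two entries next to the constraint level zero, which belong to an infeasible solution $x^1$ and a feasible solution $x^2$. The main result has two parts:

- *Finiteness* [3, Theorem 3]: the algorithm performs finitely many bisections.
- *Correctness* [3, Theorem 4]: if $x^1$ and $x^2$ exist at the end, each is $\varepsilon$-efficient for both multiobjective counterparts and lies in a box of the solution list.

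The correctness proof in [3] treats every box as if it had been tested against the final bounds. However, the bound on the constraint value can increase during a run, and the conclusion can then fail.

*Example 1* Consider the problem
$$
\begin{aligned}
\min\ & f(x)=-2x_1^2-x_2^2-x_1\\
\text{s.t. } & g(x)=-2x_1^2-x_2^2+2x_1+25\le 0,\\
& x\in[-3,3]\times[-2,2].
\end{aligned}
$$
For $0<\varepsilon<4$, the run described in Section 5 stops after two bisections with $x^1=(3,0)$. This point is not $\varepsilon$-efficient and lies in no box of the solution list.

All statements about [3] refer to the preprint version. The journal version was not available for comparison.

### 1.2 Related Literature

The underestimators and their error bound come from the $\alpha$BB method [1, 6]. Proving finiteness by showing that small boxes are not divided is classical, see [4]. The vector $\bar p$ below is a local upper bound in the sense of [5], and the fact that no list entry strictly dominates it is already used in [3].

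The closest other convergence results are those of Niebling and Eichfelder [7] and of Eichfelder, Kirst, Meng and Stein [2]. They concern different algorithms, which approximate the whole nondominated set. Measuring progress by a maximum of differences, as is done below, is also a known idea. It underlies the auxiliary problem in [3], the improvement function in [8] and the merit function in [9]. I know of no other proof of the two theorems of [3], and of no earlier correction.

### 1.3 Contribution

The simplification is to read all discarding and storing rules as thresholds for one number, and to bound this number once from below and once from above.

The lower bound gives finiteness (Theorem 1). It needs only uniform continuity and one arbitrary evaluated point of the box. The proof in [3] uses the ideal point, both relaxed minimizers, a case distinction on the list update and a lemma from [7].

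The upper bound gives $\varepsilon$-efficiency and membership in a stored box together (Theorem 2). It replaces the separate arguments in [3] for stored boxes, for each of three discarding rules, and for membership. For the unchanged algorithm it covers $x^2$ always, and $x^1$ under a condition that Example 1 shows cannot simply be dropped. With one post processing step, the full statement holds (Theorem 3).

Section 2 fixes the notation and Section 3 contains the two proofs. Section 4 treats the post processing, Section 5 verifies Example 1, and Section 6 concludes. No proof relies on a cited result.

## 2 Definitions and Notations

Let $X\subseteq\mathbb R^n$ be a compact box, let $f,g_1,\dots,g_r\colon\mathbb R^n\to\mathbb R$ be twice continuously differentiable, and fix $\varepsilon>0$. With $G:=\max_k g_k$, the constrained problem is
$$\min_{x\in X} f(x)\quad\text{s.t.}\quad G(x)\le0. \tag{P}$$
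Vector inequalities are componentwise, $e$ is the all-ones vector, and $\omega(B)$ is the Euclidean diameter of a box $B$. For $u\in\mathbb R^2$ put $\mu(u):=\max\{u_1,u_2\}$. This function is monotone and satisfies $\mu(u+se)=\mu(u)+s$.

### 2.1 Multiobjective Counterparts

The counterpart $(MOP_1)$ minimizes $(f,g_1,\dots,g_r)$ over $X$, and $(MOP_2)$ minimizes $h:=(f,G)$ over $X$.

**Definition 1** A point $z\in X$ is *$\varepsilon$-efficient* for a counterpart with objective vector $H$ if no $x\in X$ satisfies $H(x)\le H(z)-\varepsilon e$.

For either counterpart, such an $x$ would satisfy $h(x)\le h(z)-\varepsilon e$. Hence $z$ is $\varepsilon$-efficient for both as soon as
$$\mu(h(x)-h(z))>-\varepsilon\quad\text{for all }x\in X. \tag{1}$$

### 2.2 Convex Underestimators

On a box $B=[l,u]\subseteq X$, each $\varphi\in\{f,g_1,\dots,g_r\}$ has the underestimator
$$\varphi_B(x):=\varphi(x)+\tfrac{\alpha}{2}(l-x)^T(u-x),$$
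where $\alpha=\alpha(\varphi,B)\ge0$ is chosen to make $\varphi_B$ convex on $B$. Throughout, these parameters are assumed to have a common upper bound $K$. This is implicit in the choice of $\delta_X$ in the proof of [3, Theorem 3]. It holds, for instance, if no subbox uses larger parameters than $X$.

Put $G_B:=\max_k (g_k)_B$ and $h_B:=(f_B,G_B)$. Since $0\le(x_i-l_i)(u_i-x_i)\le(u_i-l_i)^2/4$ on $B$,
$$h(x)-\tfrac K8\,\omega(B)^2e\ \le\ h_B(x)\ \le\ h(x)\qquad\text{for all }x\in B. \tag{2}$$

## 3 The MOCP$\alpha$BB Algorithm

### 3.1 Bound Computation and Box Test

The list $\mathcal L_{PNS}$ consists of the componentwise minimal elements among the images $h(y)$ of all points $y$ evaluated so far. In particular, each evaluated $y$ has an entry $q\le h(y)$. Fix $M\ge\max_{x\in X}\mu(h(x))+\varepsilon$ and define $\bar p\in\mathbb R^2$ by
$$
\begin{aligned}
\bar p_1&:=\min\{q_1\mid q\in\mathcal L_{PNS},\ q_2\le0\},\\
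\bar p_2&:=\min\{q_2\mid q\in\mathcal L_{PNS},\ q_2>0\},
\end{aligned}\tag{3}
$$
with $\min\emptyset:=M$. If they exist, $q^2$ denotes the entry attaining the first minimum and $q^1$ the entry attaining the second. Since distinct entries are incomparable, this agrees with [3, (3), (4), (15)], and $q^1_1<q^2_1$ when both exist.

The number $\bar p_1$ is the best feasible objective value found so far, or $M$ if there is none. Thus **$\bar p_1$ never increases**.

The optimal value of the auxiliary problem of [3] for a box $B$ and a vector $p$ is
$$t(B,p):=\min_{x\in B}\mu(h_B(x)-p). \tag{4}$$
To *test* $B$ means to

- discard it if $t(B,\bar p)>0$,
- store it in the solution list $\mathcal L_S$ if $-\varepsilon/2\le t(B,\bar p)\le0$,
- put it in the working list $\mathcal L_W$ if $t(B,\bar p)<-\varepsilon/2$.

**Algorithm 1** (MOCP$\alpha$BB, [3, Algorithm 1, lines 1–26])

Start with $\mathcal L_W=\{X\}$ and $\mathcal L_S=\mathcal L_{PNS}=\emptyset$. While $\mathcal L_W\neq\emptyset$:

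1. Remove a box from $\mathcal L_W$ and bisect a longest edge.
2. For each half $B$ in turn, evaluate $h$ at a minimizer of $f_B$ and at a minimizer of $G_B$ on $B$, update $\mathcal L_{PNS}$ and $\bar p$, and test $B$.

In [3], a box is also discarded if $\min_B f_B>q^2_1$ or $\min_B G_B>q^1_2$. Either condition implies $t(B,\bar p)>0$, so these shortcuts change no decision. The supporting hyperplanes recorded in [3] are not used in the main loop. The proofs below hold for every selection rule in step 1.

### 3.2 Finiteness

**Theorem 1** *Algorithm 1 performs finitely many bisections.*

*Proof* By (2) and the uniform continuity of $h$ on $X$, there is a $\delta>0$ such that $h_B(x)\ge h(y)-\frac\varepsilon2e$ whenever $x,y\in B$ and $\omega(B)\le\delta$. When such a box is tested, it contains an evaluated point $y$, and some $q\in\mathcal L_{PNS}$ satisfies $q\le h(y)$. By (3), $q_1\ge\bar p_1$ or $q_2\ge\bar p_2$. Therefore
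$$t(B,\bar p)\ \ge\ \mu(q-\bar p)-\tfrac\varepsilon2\ \ge\ -\tfrac\varepsilon2, \tag{5}$$
and $B$ does not enter $\mathcal L_W$. Along any branch, $n$ successive bisections reduce the longest edge length by at least half. So the binary tree of boxes has bounded depth and is finite. ∎

### 3.3 Correctness

Call a box *closed* if it is stored or discarded, and let $p^B$ be the value of $\bar p$ in the test that closed $B$. At termination the closed boxes cover $X$. In this subsection $\bar p$, $q^1$ and $q^2$ have their final values, and
$$v:=\min\{p^B_2\mid B\text{ closed}\},\qquad \hat p:=(\bar p_1,v).$$

**Theorem 2** *Suppose that $q^1$ and $q^2$ exist at the end of Algorithm 1, and let $x^1,x^2\in X$ be pre-images of them under $h$.*

*(i) The point $x^2$ is $\varepsilon$-efficient for $(MOP_1)$ and $(MOP_2)$ and lies in a box of $\mathcal L_S$.*

*(ii) If $v\ge q^1_2$, the same holds for $x^1$.*

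*Proof* As $\bar p_1$ never increases, $\hat p\le p^B$ for every closed box $B$. The test, (4) and $h_B\le h$ therefore give
$$-\tfrac\varepsilon2\ \le\ t(B,p^B)\ \le\ \mu(h(x)-\hat p)\qquad\text{for all closed }B\text{ and all }x\in B. \tag{6}$$
Let $z\in X$ satisfy $h(z)\le\hat p$. Since the closed boxes cover $X$, (6) yields $\mu(h(x)-h(z))\ge-\varepsilon/2$ for every $x\in X$. By (1), $z$ is $\varepsilon$-efficient for both counterparts. Taking $x=z$ in (6) gives $t(B,p^B)\le0$ for a closed box $B$ containing $z$, so this box was stored.

It remains to check $h(z)\le\hat p$ for the two points. Each $p^B_2$ is positive or equals $M$, so $G\le v$ at all feasible points. Together with $f(x^2)=\bar p_1$, this proves (i). For (ii), we have $f(x^1)<\bar p_1$ and $G(x^1)=q^1_2\le v$. ∎

The last test of a run closes a box using the final $\bar p$. Hence $v\le\bar p_2$, and the condition in (ii) says that $\hat p=\bar p$. By (3), $\bar p_2$ can increase only when a new feasible point dominates the current $q^1$. The condition therefore holds in every run in which this does not happen.

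Inequality (6) also gives the guarantees for the constrained problem.

**Corollary 1** *Let $x^*$ be a minimal solution of* (P). *At the end of Algorithm 1, $x^*$ lies in a box of $\mathcal L_S$ and $-\varepsilon/2\le\mu(h(x^*)-\hat p)\le0$. If $q^2$ exists and $v>\varepsilon/2$, then $q^2_1\le f(x^*)+\varepsilon/2$. If $q^2$ does not exist, some evaluated point $y$ has $G(y)\le\varepsilon/2$.*

*Proof* We have $h(x^*)\le\hat p$, so (6) gives the first assertion. In particular,
$$\bar p_1\le f(x^*)+\tfrac\varepsilon2\qquad\text{or}\qquad v\le G(x^*)+\tfrac\varepsilon2.$$
If $v>\varepsilon/2$, the second alternative is impossible. If $q^2$ does not exist, then $\bar p_1=M$ and the first is impossible. In that case $v\le\varepsilon/2$ and $v<M$, so $v$ is the constraint value of an evaluated point. ∎

This recovers [3, Lemma 9], and also [3, Lemma 8] with $\hat p$ in place of $\bar p$.

## 4 Post Processing: Repeating Outdated Tests

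The filtering step [3, Algorithm 3] tests stored boxes against the final $\bar p$, but only to discard more of them. The following variant includes the discarded boxes and allows a box to become active again. It requires keeping each closed box $B$ together with $p^B_2$, where $p^B$ now refers to the latest test of $B$.

**Algorithm 2** (Reopening, to be run after Algorithm 1)

While some closed box $B$ has $p^B_2<\bar p_2$:

1. Remove $B$ from the stored or discarded boxes and test it again.
2. Resume the loop of Algorithm 1 until $\mathcal L_W=\emptyset$.

**Theorem 3** *Algorithm 1 followed by Algorithm 2 terminates. If $q^1$ and $q^2$ exist at the end, their pre-images $x^1,x^2\in X$ are $\varepsilon$-efficient for $(MOP_1)$ and $(MOP_2)$, and each lies in a box of $\mathcal L_S$.*

*Proof* Inequality (5) also holds in a repeated test, so the total number of bisections is finite as before. While no bisection occurs, $\bar p$ is constant and each closed box is retested at most once. Hence the procedure stops. Then the closed boxes cover $X$, $\bar p_1$ has never increased, and $v\ge\bar p_2=q^1_2$. The proof of Theorem 2 applies unchanged. ∎

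*Remark 1* The proof of [3, Theorem 4] takes for granted that every closed box would receive the same decision under the final $\bar p$. Whenever this is true, Algorithm 2 changes no list, so Theorem 3 gives the full conclusion for the output of the unchanged Algorithm 1.

## 5 Illustrative Example

In Example 1, both Hessians equal $\operatorname{diag}(-4,-2)$. Take the smallest admissible parameter $\alpha=4$ on every box, and let $0<\varepsilon<4$. Note that $M>g(0,0)=25$.

The first bisection produces $A=[-3,0]\times[-2,2]$ and $B=[0,3]\times[-2,2]$. Let $A$ be processed first. (For the opposite convention, replace $x_1$ by $-x_1$ in the example.) Bisecting $A$ produces $A_-=[-3,0]\times[-2,0]$ and $A_+=[-3,0]\times[0,2]$. On each of these boxes, the two underestimators have the same unique minimizer $y$:

| Box | Underestimator of $f$ | Underestimator of $g$ | $y$ | Minimal values |
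|---|---|---|---|---|
| $A$ | $5x_1+x_2^2-8$ | $8x_1+x_2^2+17$ | $(-3,0)$ | $(-23,-7)$ |
| $B$ | $-7x_1+x_2^2-8$ | $-4x_1+x_2^2+17$ | $(3,0)$ | $(-29,5)$ |
| $A_\pm$ | $5x_1+x_2^2\mp4x_2$ | $8x_1+x_2^2\mp4x_2+25$ | $(-3,\pm2)$ | $(-19,-3)$ |

The minimum in (4) is therefore attained at $y$, and the run is as follows. The working list never holds more than one box, so the selection rule plays no role.

| Box | $h(y)$ | $\mathcal L_{PNS}$ after the update | $\bar p$ | $t$ | Decision |
|---|---|---|---|---|---|
| $A$ | $(-15,1)$ | $\{(-15,1)\}$ | $(M,1)$ | $-8$ | working list |
| $B$ | $(-21,13)$ | $\{(-21,13),(-15,1)\}$ | $(M,1)$ | $4$ | discarded |
| $A_\pm$ | $(-19,-3)$ | $\{(-21,13),(-19,-3)\}$ | $(-19,13)$ | $0$ | stored |

Algorithm 1 stops with $\mathcal L_S=\{A_-,A_+\}$, $q^1=(-21,13)$ and $q^2=(-19,-3)$. Since $g-f=3x_1+25$, the only pre-image of $q^1$ is $x^1=(3,0)$. It lies in neither stored box. Moreover,
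$$h(3,2)=(-25,9)=h(x^1)-4e<h(x^1)-\varepsilon e.$$
So $x^1$ is not $\varepsilon$-efficient for either counterpart, and both assertions of [3, Theorem 4] about $x^1$ fail. Here $v=1$, whereas $q^1_2=13$.

Returning a different evaluated point would not help. The only other infeasible one is $(-3,0)$, and $h(-3,2)=h(-3,0)-4e$.

Algorithm 2 tests $B$ again, obtains $t=-8$ and bisects it. The two halves yield the points $(3,\pm2)$ with image $(-25,9)$, and both halves are stored. These points are the global minimizers of $f$ on $X$, and their image is the final $q^1$.

## 6 Conclusions

With bounded $\alpha$BB parameters, the analysis of the filtering branch and bound reduces to inequalities (5) and (6). For the unchanged algorithm they prove finiteness and the claims about $x^2$ at full strength. The claims about $x^1$ cannot be proved as originally stated, because they are false. They hold whenever $v\ge q^1_2$, which Algorithm 2 ensures after finitely many further steps.
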